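# Agnostic Learning of Disjunctions from Few Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive search agnostically learns disjunctions over $\{0,1\}^n$ from $O(n)$ examples. The polynomial-time learner of Awasthi, Blum and Sheffet [3] draws about $n^4$ examples per weak hypothesis and has approximation ratio about $n^{1/3}$. We ask what ratio an efficient improper learner can reach with close to the optimal number of examples, and answer in two standard restricted models.

For low-degree tests we show that a polynomial ratio is necessary. For some constant $c>0$, such tests cannot distinguish $n^{1+c}$ examples on which a disjunction has error $n^{-c}$ from randomly labeled examples. For disjunctions of $r$ variables we determine what it costs to improve on Winnow. If no example turns on more than $T$ relevant variables, Winnow has ratio $T$. With $n^{\Theta(k)}$ statistical queries, improving this by a constant factor requires tolerance $O(k^2T/r^2)$, and tolerance of that order suffices. We prove a corresponding threshold for the number of examples.

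## 1 Introduction

An agnostic learner for disjunctions has *ratio* $\alpha$ if it reaches error $\alpha\cdot\mathsf{OPT}+\epsilon$ on every distribution, where $\mathsf{OPT}$ is the error of the best disjunction. Without a limit on running time and for constant $\epsilon$, ratio 1 takes $O(n)$ examples. It takes $O(r\log n)$ if we compete only with disjunctions of $r$ variables.

Winnow [21] is efficient and equally frugal, but it pays for *attribute errors*: a negative example with $z$ relevant variables set to 1 is charged $z$ times [22, 2]. Its ratio can therefore be $r$. Awasthi, Blum and Sheffet [3] obtain ratio $n^{1/3+\zeta}$ for every constant $\zeta>0$, with a weak learner that draws $\tilde O(n^4)$ examples. They ask whether ratio $O(r^{0.9})$ is possible. More recently, ratio 1 has been achieved with time and sample size $2^{\tilde O(n^{1/3})}$ [12, 7].

Known lower bounds say little about the ratio of an improper learner. The conditional polynomial hardness of Red-Blue Set Cover [8] concerns finding a disjunction. The bounds of [14, 10] concern small additive error and do not exclude ratio 2. Bounds for correlational queries [16] do not extend to general statistical queries [12].

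In this work we ask which ratios are possible *with few examples*. Tradeoffs between time and sample size are known for other concept classes [24, 9] and for sparse estimation [4, 13]. To our knowledge, ours are the first polynomial lower bounds on the ratio for disjunctions against low-degree tests or general statistical queries.

### 1.1 Our Results

A learner with nontrivial error distinguishes its data from randomly labeled data, since we can check its hypothesis on fresh examples. Our main theorem concerns this distinguishing problem. A test has *row degree* $D$ if it is a sum of arbitrary functions of $D$ examples each. This includes all polynomials of degree $D$. Its *separation* is the gap between its two means, measured in standard deviations (Definition 5).

**Theorem 1** *For every $\zeta>0$ there is $c>0$ such that, for infinitely many $n$, there are a random distribution $\mathcal D$ and a fixed distribution $\mathcal N$ on $\{0,1\}^n\times\{\pm1\}$ with these properties.*

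1. *With probability $1-o(1)$, $\mathcal D$ has $\mathsf{OPT}\le n^{-c}$.*
2. *Under $\mathcal N$ the label is a fair coin, independent of the example.*
3. *On $m\le n^{1+c}$ examples, every test of row degree at most $n^{1-\zeta}$ has separation at most $n^{-c}$.*

For sparse targets we obtain matching bounds. Let $c_R$ be the disjunction of the variables in $R$. Call $(\mathcal D,R)$ an *$(r,T)$-instance* if $|R|\le r$ and no example sets more than $T$ variables of $R$ to 1. Throughout, $2\le T\le r\le n$. On such instances randomized Winnow has error $T\cdot\mathbf{err}(c_R)+\epsilon$ from $O(r\log n/\epsilon^2)$ examples [2]. Section 4 defines a random $(r,T)$-instance $\mathcal D_R$ with $\mathbf{err}(c_R)=1/(2T)$, and a distribution $\mathcal N$ with independent fair labels, for which the following hold.

**Theorem 2** *Let $n\ge r^{12}$, $k\ge1$ and $\tau=6k^2T/r^2$. A learner making $Q$ statistical queries of tolerance $\tau$ to $\mathcal D_R$ can be forced to have error at least $1/2-\tau$, except with probability $2(Q+1)n^{-k/4}$.*

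A test has *column degree* $k$ if it is a sum of arbitrary functions, each reading the labels and the values of $k$ variables throughout the sample.

**Theorem 3** *Let $0<\kappa\le1$, $r\ge8$, $n\ge r^{8/\kappa}$ and $kT^{1+\kappa}\le r$. If*
$$m\le\frac{\kappa\, r^2\ln n}{28\,kT^{1+\kappa}},$$
*then every test of column degree at most $k$ on $m$ examples has separation at most $4/\sqrt r$.*

Put $\beta_T=\lfloor (T+1)^2/4\rfloor/T$, which is at most $T/2$.

**Theorem 4** *Let $0<\gamma\le1/8$ and $2\le k\le\gamma r/T$. There is a learner, running in time $n^{O(k)}/(\gamma\epsilon)$, whose expected error on every $(r,T)$-instance is at most*
$$(\beta_T+8\gamma T)\,\mathbf{err}(c_R)+\epsilon.$$
*It uses either $O\big(r^2\log n/(\gamma\epsilon kT)\big)$ examples or statistical queries of tolerance $\epsilon k^2T/(80r^2)$.*

For fixed $\gamma$ and $\epsilon$, Theorems 2 and 4 agree up to constants in the tolerance and in the exponent of $n$. Theorems 3 and 4 agree up to a factor $O(T^\kappa/\kappa)$. Taking $T=\lceil2\alpha\rceil$ addresses the question of [3] in both models. With tolerance $\Omega(1/r)$ and polynomially many queries, the ratio must be $\Omega(r)$. For tests of polylogarithmic column degree, ratio $r^{0.9}$ requires $r^{1.1-\zeta}$ examples for every $\zeta>0$, so it is out of reach at Winnow's sample size.

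These lower bounds are unconditional, but they apply only to the stated models. Low-degree bounds are standard evidence for computational hardness [18], not a proof of it; see [6]. Also, our constant $c$ is extremely small, and Theorem 1 says nothing about learners with $n^4$ examples.

The starting point for the proofs is an observation in [3]. If no single variable predicts the label, then the rare mislabeled negatives must each turn on many relevant variables. Planting such examples directly gives Theorems 2 and 3. However, it makes the relevant variables correlated, and one expects the resulting large eigenvalue of the covariance matrix to be visible by about $n$ examples. Theorem 1 has to get past this point.

To do so, we divide the variables into blocks indexed by $\{0,1\}^t$. The target contains one random subcube from each block, and an example is a union of random subcubes. Two intersecting subcubes share $2^w$ points, where $w$ counts their common free directions. Most intersecting pairs have relatively small $w$, while most shared *points* come from pairs with larger $w$. A negative example can therefore omit nearly all subcubes that meet the target, and compensate with a slight excess of those with larger $w$. We tune this excess to cancel $\Omega(t)$ moments of $w$. The remaining signal is spread over polynomially more dimensions than there are variables.

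Section 2 gives definitions. Section 3 proves Theorem 1, first for one block and then for the whole instance. Section 4 treats sparse targets, and Section 5 lists open questions.

## 2 Notation and Preliminaries

We identify $x\in\{0,1\}^n$ with its set of ones, so $c_R(x)=+1$ exactly when $x\cap R\ne\emptyset$. Data come from a joint distribution on pairs $(x,y)$, and $\mathbf{err}(h)=\Pr[h(x)\ne y]$. Hypotheses may be randomized.

A *statistical query* [19] of tolerance $\tau$ is a function $\varphi(x,y)\in[0,1]$. The answer may be any number within $\tau$ of $\mathbb E\varphi$.

**Definition 5** *Under the planted law $P$, draw $\mathcal D$ and then $m$ independent examples from it. Under the null law $P_0$, draw $m$ independent examples from $\mathcal N$. A test is a real function $f$ of the sample. Its separation is*
$$\frac{|\mathbb E_Pf-\mathbb E_{P_0}f|}{\sqrt{\mathrm{Var}_Pf}+\sqrt{\mathrm{Var}_{P_0}f}},$$
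*taken to be 0 for constant $f$.*

Row degree is the samplewise degree of [5], and column degree is a form of coordinate degree [18, 20].

For a kernel $\psi$ on a finite probability space, with $s_1,\dots,s_4$ independent, write
$$\|\psi\|_\square^4=\mathbb E\,\psi(s_1,s_2)\psi(s_3,s_2)\psi(s_3,s_4)\psi(s_1,s_4).$$
This is the sum of the fourth powers of the singular values of $\psi$. It does not increase when $\psi$ is composed on either side with an orthogonal projection.

## 3 Proof of Theorem 1

### 3.1 A Single Block

A *random symbol* is $*$ with probability $\delta$ and a uniform bit otherwise. Two symbols are *compatible* unless they are 0 and 1. This happens with probability $p=1-(1-\delta)^2/2$.

Let $\mu$ be the law of a string of $t$ independent symbols, viewed as a subcube of $\{0,1\}^t$. Let $g(s,s')$ indicate that two subcubes intersect, so that $\mathbb Eg=p^t\ge2^{-t}$. Let $w(s,s')$ count the positions where both have a star.

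We first fix $\delta$. Place four random symbols on a cycle, and let $Z$ be the probability that all adjacent pairs are compatible. Given the locations of the stars, this probability is $1/8$ with no star, $1/4$ with one, $1/2$ with exactly two that are adjacent, and 1 otherwise. Hence
$$8Z=1+4\delta+14\delta^2+O(\delta^3),\qquad 4p^2=1+4\delta+2\delta^2+O(\delta^3).$$

The *cycle law* is the law of the four symbols conditioned on this event. Under it, let $U$ indicate that the first edge has stars at both ends, and let $V\in\{0,1\}^3$ record the same for the other three edges. Define
$$\pi=\mathbb EU=\delta^2p/Z=4\delta^2+O(\delta^3),\qquad \rho^2=\frac{\mathrm{Var}\,\mathbb E[U\mid V]}{\mathrm{Var}\,U}.$$
Put $\pi_0=\mathbb E[U\mid V=0]=O(\delta^2)$. The event $\{U=1,V\neq0\}$ needs three stars, so
$$\mathrm{Var}\,\mathbb E[U\mid V]\le\mathbb E(\mathbb E[U\mid V]-\pi_0)^2\le\Pr[U=1,V\ne0]+\pi_0^2=O(\delta^3).$$
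Thus $\rho^2=O(\delta)$. We can therefore fix a constant $\delta\in(0,1/100)$ such that
$$Z\le\tfrac12p^2e^{4\pi},\qquad \delta^2/p\le0.6\pi,\qquad \pi\le0.1,\qquad \rho\le e^{-5000}.\tag{1}$$
Set $\lambda=\pi t$ and $\eta=e^{-\lambda/80}$. From now on $t$ is sufficiently large.

**Lemma 6** *There is a kernel $\psi(s,s')$ with values in $[-2\eta,1]$ such that:*

- *(a) $\mathbb E_{s'}\psi(s,s')=0$ for every $s$;*
- *(b) $\mathbb E[g(1-\psi)]\le6\eta\,p^t$;*
- *(c) $\|\psi\|_\square^4\le p^{2t}\,2^{-t}e^{-\lambda}$.*

The factor $e^{-\lambda}$ in (c) is what takes us beyond $n$ examples. Our search for such a kernel was prompted by Hayden, Lemm and Sorce [17], who showed that local processing can increase the spectral entropy of the square root of a joint distribution.

**Proof:** We construct a function of $w$ with vanishing moments, bound the resulting kernel, and then center it.

*Cancelling moments.* Let $b$ be the probability mass function of $\mathrm{Bin}(t,\pi)$, and call $w$ *light* if $w\le3\lambda/4$. By Chernoff's bound, light values have $b$-mass at most $e^{-\lambda/32}$. In contrast, conditioned on $g=1$, the variable $w(s,s')$ is binomial with mean $t\delta^2/p\le0.6\lambda$. Hence
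$$\Pr[w\text{ is not light}\mid g=1]\le e^{-\lambda/80}=\eta.\tag{2}$$

Let $d=\lfloor\lambda/1000\rfloor$, let $w_0$ be a mode of $b$, and put $w_i=w_0+i$ for $0\le i\le d$. None of these points is light. Let $L_i$ be their Lagrange basis polynomials. Define $\phi=1$ on light values,
$$\phi(w_i)=-\frac1{b(w_i)}\sum_{w\text{ light}}b(w)L_i(w),$$
and $\phi=0$ elsewhere. Interpolation gives
$$\sum_wb(w)\phi(w)q(w)=0\quad\text{for every polynomial $q$ of degree at most }d.\tag{3}$$

We have $b(w_0)\ge1/(t+1)$ and $b(w_{i+1})/b(w_i)\ge1/2$. For light $w$,
$$|L_i(w)|\le\frac{(2\lambda)^d}{i!\,(d-i)!}\le(4e\lambda/d)^d.$$
Since $\ln(8000e)<10$, it follows that
$$|\phi(w_i)|\le(t+1)(8e\lambda/d)^de^{-\lambda/32}\le(t+1)e^{\lambda/100-\lambda/32}\le\eta.$$

*Counting cycles.* Put $\psi_0=g\cdot\phi(w)$. Let $(U_j,V_j)$, for $j\le t$, be independent copies of $(U,V)$ under the cycle law. Then
$$\|\psi_0\|_\square^4=Z^t\,\mathbb E\Big[\phi\Big(\sum_jU_j\Big)F(V_1,\dots,V_t)\Big],$$
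where $F$ is the product of the values of $\phi$ on the other three edges. In particular $|F|\le1$.

We use the standard maximal-correlation argument (see [23]). Expand $\phi(\sum_j U_j)$ in the orthonormal basis
$$\chi_S=\prod_{j\in S}\frac{U_j-\pi}{\sqrt{\pi(1-\pi)}}.$$
By symmetry, $\mathbb E[\chi_S\mid\sum_j U_j=w]$ is a polynomial in $w$ of degree at most $|S|$. So (3) says that all coefficients with $|S|\le d$ vanish. The functions $\mathbb E[\chi_S\mid V_1,\dots,V_t]$ are products of independent centered factors. They are therefore orthogonal, with norms $\rho^{|S|}$. As $|\phi|\le1$, the conditional expectation of $\phi(\sum_j U_j)$ has norm at most $\rho^{d+1}\le e^{-5\lambda}$. By (1),
$$\|\psi_0\|_\square^4\le Z^te^{-5\lambda}\le p^{2t}2^{-t}e^{-\lambda}.$$

*Centering.* Let $G(s)=\mathbb E_{s'}g(s,s')$, and define
$$\psi(s,s')=\frac{\mathbf 1[G(s)\le\eta]}{1+\eta}\Big(\psi_0(s,s')-\mathbb E_{s''}\psi_0(s,s'')\Big).$$
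Part (a) is immediate. Part (c) holds because we applied two orthogonal projections and scaled down. The range of $\psi$ follows from $-\eta\le\psi_0\le1$ and $|\mathbb E_{s''}\psi_0(s,s'')|\le G(s)$.

For (b), note that $\mathbb EG^2=\big(\delta+(1-\delta)(1+\delta)^2/4\big)^t\le0.3^t$. Hence
$$\Pr[G(s)>\eta\mid g=1]\le\frac{0.3^t}{\eta p^t}\le\eta.$$
Together with (2), this shows that all but a $2\eta$ fraction of intersecting pairs are light and have $G(s)\le\eta$. On those pairs $1-\psi\le2\eta$, and on the others $1-\psi\le2$. This proves (b). ■

### 3.2 The Full Instance

Fix an integer $C\ge\max(6,5/\zeta)$. Let $n=2^{Ct}$ and $N=n/2^t$, and index the variables by $[N]\times\{0,1\}^t$. Draw independent subcubes $R_1,\dots,R_N\sim\mu$. The target $R$ consists of $R_u$ in block $u$, for every $u$.

Put $\theta=t/p^t$. An example from $\mathcal D$ is generated as follows.

**Step 1:** Draw a fair label $y$. If $y=+1$, set $\xi=0$. Otherwise draw $\xi\in\{-1,1/(2\eta)\}$ with mean zero.

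**Step 2:** For each block $u$ and subcube $s$, draw an independent Poisson count $X_{u,s}$ with mean
$$\frac{\theta\mu(s)}N\big(1+\xi\,\psi(s,R_u)\big).$$

**Step 3:** Whenever $X_{u,s}>0$, turn on all variables of $s$ in block $u$.

The means are nonnegative because $-2\eta\le\psi\le1$. The distribution $\mathcal N$ is the same, except that $\xi=0$ for both labels. This gives property 2 of Theorem 1. Define $c$ by $n^{-c}=\sqrt\eta$; explicitly, $c=\pi/(160\,C\ln2)$.

**Proof of property 1:** A positive example misses $R$ with probability $\exp(-\frac\theta N\sum_uG(R_u))$. By Chebyshev's inequality, $\frac1N\sum_uG(R_u)\ge p^t/2$ except with probability $4/(Np^t)\le\eta$. In that case the miss probability is at most $e^{-t/2}\le\eta$.

A negative example has $\xi\ne-1$ with probability at most $2\eta$. When $\xi=-1$, the expected number of its subcubes that meet $R$, averaged over $R$, is $\theta\,\mathbb E[g(1-\psi)]\le6t\eta$. Thus $\mathbb E_R\,\mathbf{err}(c_R)=O(t\eta)$. Markov's inequality gives $\mathbf{err}(c_R)\le\sqrt\eta$ with probability $1-o(1)$. ■

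**Proof of property 3:** We may let the test see the counts $X$, since they determine the example. Let $\ell_R$ be the density of $(X,y)$ relative to the null law, under which we take all inner products.

The planted sample has density $\mathbb E_R\prod_{a\le m}\ell_R(X^a,y^a)$. Expanding in the centered factors $\ell_R-1$ writes it as an orthogonal sum over subsets of the examples. A test $f$ of row degree $D$ is orthogonal to the terms involving more than $D$ examples. As in [5], Cauchy–Schwarz gives
$$(\mathbb E_Pf-\mathbb E_{P_0}f)^2\le\mathrm{Var}_{P_0}f\cdot\sum_{j=1}^D\binom mj\,\mathbb E_{R,R'}\big(\langle\ell_R,\ell_{R'}\rangle-1\big)^j,\tag{4}$$
where $R'$ is an independent copy of $R$. We take $D=n2^{-5t}\ge n^{1-\zeta}$.

The densities of $\mathrm{Poi}(\nu(1+a))$ and $\mathrm{Poi}(\nu(1+a'))$ relative to $\mathrm{Poi}(\nu)$ have inner product $e^{\nu aa'}$. Define
$$\Gamma(s',s'')=\mathbb E_s\psi(s,s')\psi(s,s''),\qquad Y=\frac{\theta}{\eta^2N}\sum_u\Gamma(R_u,R'_u).$$
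Then $\langle\ell_R,\ell_{R'}\rangle=\frac12+\frac12\mathbb E_{\xi,\xi'}\exp(\eta^2\xi\xi'Y)$, with $\xi,\xi'$ drawn independently as for negative examples. The variable $\eta^2\xi\xi'$ is centered and lies in $[-1,1]$, so
$$0\le\langle\ell_R,\ell_{R'}\rangle-1\le\cosh Y-1\le Y^2e^{|Y|}.\tag{5}$$

By Lemma 6(a), $Y$ is a sum of independent centered terms. Each is bounded by $B=t2^te^{\lambda/40}/N$. Since $\mathbb E\Gamma^2=\|\psi\|_\square^4$, Lemma 6(c) gives
$$\mathrm{Var}\,Y\le\frac{t^2e^{\lambda/20}e^{-\lambda}}{n}\le v:=\frac{e^{-0.9\lambda}}n.$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now shows that $\mathbb Ee^{aY}\le e^{a^2v}$ whenever $|a|B\le1$.

For $1\le j\le D$, set $a=\sqrt{j/v}$. Then $j\le a\le N2^{-3t/2}e^{\lambda/2}$, so $2aB\le2t\,2^{-t/2}e^\lambda\le1$. Using $|Y|^{2j}\le(2j/(ea))^{2j}e^{a|Y|}$, we get
$$\mathbb E\big[Y^{2j}e^{j|Y|}\big]\le(4jv/e^2)^j\,\mathbb Ee^{2a|Y|}\le2(4e^2jv)^j.$$
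By (5) and $\binom mj\le(em/j)^j$, the sum in (4) is at most $2\sum_{j\ge1}(4e^3mv)^j$. Since $m\le n^{1+c}\le ne^{\lambda/2}$, this is $O(e^{-0.4\lambda})$, which is at most $n^{-2c}$. Theorem 1 follows. ■

## 4 Sparse Disjunctions

### 4.1 Lower Bounds

In this section, $\mathcal N$ sets each variable to 1 independently with probability $1/r$ and has an independent fair label. Let $R$ be a uniformly random $r$-subset of $[n]$. The distribution $\mathcal D_R$ differs from $\mathcal N$ only on the variables in $R$:

- If $y=+1$, exactly one of them, chosen uniformly, is set to 1.
- If $y=-1$, then with probability $1/T$ a uniformly random $T$-subset is set to 1. Otherwise all are 0.

This is an $(r,T)$-instance with $\mathbf{err}(c_R)=1/(2T)$. For $J\subseteq R$, let $\ell_J$ be the density of $(x\cap J,y)$ under $\mathcal D_R$ relative to $\mathcal N$. It does not depend on the choice of $R\supseteq J$.

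**Lemma 7** *Let $j=|J|$ and $z=|x\cap J|$.*

- *(a) If $z=0$, then $\ell_J\le\min(4,\,1+2j^2T/r^2)$.*
- *(b) If $z\ge1$, then $\ell_J\le(1+3j/r)\,T^{z-1}\le4T^{z-1}$.*
- *(c) For $a\ge1$, we have $\Pr_{\mathcal D_R}[z\ge a]\le\frac jr\cdot\frac{(jT/r)^{a-1}}{a!}$.*

**Proof:** Given either label, $a\geq1$ specified variables of $R$ are all 1 with probability at most $T^{a-1}/r^a$, with equality for $a=1$. A union bound gives (c). Since $(1-1/r)^{-j}\le4^{j/r}\le1+3j/r\le4$, we also get (b) and the first bound in (a). Finally, Bonferroni's inequality gives
$$\Pr[z=0\mid y]\le1-\frac jr+\frac{j^2T}{2r^2}\le\Big(1-\frac1r\Big)^j+\frac{j^2T}{2r^2},$$
which completes (a). ■

**Proof of Theorem 2:** Fix a query $\varphi$, and let $\mathcal A$ be the family of sets $R$ with $\mathbb E_{\mathcal D_R}\varphi-\mathbb E_{\mathcal N}\varphi>\tau$. Suppose for contradiction that $\Pr[R\in\mathcal A]\ge n^{-k/4}$.

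We pass to a spread subfamily, as in [1]. Choose a largest $J$ with $\Pr[J\subseteq R\mid\mathcal A]\ge n^{-|J|/2}$. This probability is at most $n^{k/4}(r/n)^{|J|}$, so $|J|\le k$. Let $\nu$ be uniform on the members of $\mathcal A$ that contain $J$. By maximality, $\Pr_\nu[S\subseteq R]<n^{-|S|/2}$ for every nonempty $S$ disjoint from $J$.

Next we use a truncated form of the average-correlation argument of [15]. Let $\bar\ell=\mathbb E_\nu\ell_R$ and $E=\{|x\cap J|\le1\}$. Suppose $R\cap R'=J\cup S$, with $S$ disjoint from $J$. Conditioning on the label and the variables in $J\cup S$ gives
$$\mathbb E_{\mathcal N}\big[(\ell_R-\ell_J)(\ell_{R'}-\ell_J)\mathbf 1_E\big]=\mathbb E_{\mathcal N}\big[(\ell_{J\cup S}^2-\ell_J^2)\mathbf 1_E\big].$$
This vanishes if $S=\emptyset$. Otherwise it is at most $4T^{|S|}$, because $\ell_{J\cup S}$ has mean 1 and is at most $4T^{|S|}$ on $E$. Averaging over independent $R,R'\sim\nu$ gives
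$$\|(\bar\ell-\ell_J)\mathbf 1_E\|_2^2\le4\sum_{s\ge1}(rT/\sqrt n)^s\le8/r^4.$$
Therefore, by Lemma 7,
$$\begin{aligned}\mathbb E_{\mathcal N}[(\bar\ell-1)\varphi]&\le\mathbb E_{\mathcal N}[\bar\ell\,\mathbf 1_{E^c}]+\|(\bar\ell-\ell_J)\mathbf 1_E\|_2+\mathbb E_{\mathcal N}[(\ell_J-1)_+\mathbf 1_E]\\&\le\frac{k^2T}{2r^2}+\frac3{r^2}+\frac{2k^2T+3k^2}{r^2}<\tau.\end{aligned}$$
This contradicts the definition of $\mathcal A$.

The same argument applies to $1-\varphi$. So $\mathbb E_{\mathcal N}\varphi$ is a valid answer for all but a $2n^{-k/4}$ fraction of the sets $R$. Fix the learner's coins and answer according to $\mathcal N$ whenever this is valid. Treat the error of the resulting hypothesis, which is $1/2$ under $\mathcal N$, as one more query. A union bound over the $Q+1$ queries finishes the proof. ■

**Proof of Theorem 3:** We first discard a rare event, as is done in [11]. Let $J\subseteq R$ with $1\le j=|J|\le k$. Lemma 7 and $jT^{1+\kappa}\le r$ give
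$$\mathbb E_{\mathcal D_R}\ell_J^\kappa\le1+\frac{2j^2T+3j^2}{r^2}+\frac{4j}r\sum_{a\ge2}\frac{(jT^{1+\kappa}/r)^{a-1}}{a!}\le1+\frac{7j^2T^{1+\kappa}}{r^2}.$$
Let $\Lambda_J$ be the product of $\ell_J$ over the $m$ examples. The bound on $m$ gives $\mathbb E[\Lambda_J^\kappa\mid R]\le n^{\kappa j/4}$. Hence
$$\Pr[\Lambda_J>n^{j/2}\mid R]\le n^{-\kappa j/4}\le r^{-2j}.$$
Let $H$ be the event that $\Lambda_J\le n^{|J|/2}$ for all such $J$. Then $\Pr[H^c]\le2/r$.

Normalize the test $f$ to have mean 0 and variance 1 under $P_0$. Write its orthogonal decomposition as $f=\sum_{|J|\le k}f_J$. Here $f_J$ reads the labels and the columns in $J$, and it averages to zero over any one of those columns.

If $J\not\subseteq R$, then $\mathbb E[f_J\mathbf 1_H\mid R]=0$, since columns outside $R$ are independent null columns and do not affect $H$. If $\emptyset\ne J\subseteq R$, then
$$|\mathbb E[f_J\mathbf 1_H\mid R]|\le\mathbb E_{P_0}\big[|f_J|\,\Lambda_J\mathbf 1[\Lambda_J\le n^{j/2}]\big]\le n^{j/4}\|f_J\|_2.$$
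The labels have the same law under $P$ and $P_0$, so $|\mathbb E_P[f_\emptyset\mathbf 1_H]|\le\sqrt{2/r}\,\|f_\emptyset\|_2$. Using $\Pr[J\subseteq R]\le(r/n)^j$ and Cauchy–Schwarz,
$$|\mathbb E_P[f\mathbf 1_H]|\le\Big(\frac2r+\sum_{j\ge1}(r^2/\sqrt n)^j\Big)^{1/2}\le\frac2{\sqrt r}.$$
Also $|\mathbb E_P[f\mathbf 1_{H^c}]|\le\sqrt{2/r}\,\big(\sqrt{\mathrm{Var}_Pf}+|\mathbb E_Pf|\big)$. Since $r\ge8$, adding the two bounds and rearranging gives $|\mathbb E_Pf|\le\frac4{\sqrt r}\big(1+\sqrt{\mathrm{Var}_Pf}\big)$. ■

### 4.2 A Matching Learner

We run Winnow on features that detect two ones in a small set. Add $r$ dummy variables that are always 0, so that we may assume $|R|=r$. For each $k$-set $J$, introduce the two features $\mathbf 1[|x\cap J|\ge1]$ and $-\mathbf 1[|x\cap J|\ge2]$. Call all the features $f_1,\dots,f_M$, where $M=n^{O(k)}$.

**Algorithm 1** Winnow with collision features.

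**Step 1:** Set every weight $\omega_i$ to $1/M$.

**Step 2:** Given $x$, compute $v=\sum_i\omega_if_i(x)$. Predict $+1$ with probability $v$, clipped to $[0,1]$.

**Step 3:** Given $y$, set $h=(1-v)_+$ if $y=+1$ and $h=v_+$ otherwise. If $h>0$, multiply each $\omega_i$ by $1+\gamma yf_i(x)$. Return to Step 2.

**Proof of Theorem 4:** Let $z=|x\cap R|\le T$, and let $J$ be a random $k$-subset of $R$. For $i=1,2$, let $\pi_i$ be the probability that $J$ contains $i$ given elements, and let $p_i=\Pr[|x\cap J|\ge i]$. A union bound gives $p_i\le\binom zi\pi_i$. Counting exactly $i$ hits and using $zk/r\le\gamma$ gives $p_i\ge(1-\gamma)\binom zi\pi_i$.

Define comparison weights $u$ supported on the features with $J\subseteq R$. Spread total weight $1/((1-\gamma)^2\pi_1)$ evenly over features of the first kind, and $2/((1+\gamma)T\pi_2)$ over those of the second kind. Their sum is $W\le5r^2/(k^2T)$.

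Put $q=\sum_iu_if_i(x)$ and $\bar q=\sum_iu_i|f_i(x)|$. Both vanish if $z=0$. For $1\le z\le T$, the estimates above and $(1+\gamma)/(1-\gamma)^2\le1+4\gamma$ give
$$\begin{aligned}q-\gamma\bar q&\ge z-\frac{z(z-1)}T\ge1,\\ q+\gamma\bar q&\le z-\frac{z(z-1)}T+8\gamma T\le\beta_T+8\gamma T.\end{aligned}\tag{6}$$

Let $\Phi=\sum_i(\omega_i-u_i\ln\omega_i)$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, an update has $\Delta\Phi\le\gamma(yv-yq+\gamma\bar q)$. At an update, $yv=1-h$ for a positive example and $yv=-h$ for a negative one. By (6), every round satisfies
$$h\le-\Delta\Phi/\gamma+(\beta_T+8\gamma T)\,\mathbf 1[c_R(x)\ne y].\tag{7}$$

The mistake probability is at most $h$. The potential is minimized at $\omega=u$, so its total decrease is at most $1+W\ln(MW)=O(r^2\log n/(kT))$. Sum (7) over $m$ independent examples and output the predictor of a uniformly random round. This gives the stated sample bound.

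For statistical queries, let $g_i=\mathbb E\big[\mathbf 1[h>0]\ln(1+\gamma yf_i(x))\big]$. One query of tolerance $\tau$ yields an estimate $\hat g_i\in[g_i-8\gamma\tau,\,g_i]$. In each round, multiply $\omega_i$ by $e^{\hat g_i}$. By Jensen's inequality, the new weight is at most its expectation after a sampled update. Its logarithm is at least the corresponding expected logarithm minus $8\gamma\tau$. Hence (7) holds in expectation with an additional term $8\tau W\le\epsilon/2$, and the same summation applies. ■

## 5 Future Directions

The main open question is whether Theorem 1 extends from $n^{1+c}$ examples to every polynomial. Our argument would give hardness at a larger sample size from any version of Lemma 6 with a smaller bound in (c), relative to the number of variables in a block. It would also be good to derive the theorem from a standard average-case assumption.

For sparse targets, Theorem 4 improves Winnow's ratio only by a constant factor, and it uses the bound $T$ on positive as well as negative examples. Our lower bounds leave open whether ratio $r^{0.9}$ is attainable in polynomial time from $\mathrm{poly}(r,\log n)$ examples.

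## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[2] P. Auer and M. K. Warmuth. Tracking the best disjunction. *Machine Learning*, 32(2), 1998.

[3] P. Awasthi, A. Blum, and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. In *COLT*, 2010.

[4] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

[5] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In *COLT*, 2021.

[6] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. Preprint, 2025.

[7] X. Chen, S. Patel, and R. A. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. In *STOC*, 2026.

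[8] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. arXiv:2302.00213, 2023.

[9] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[10] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[11] A. Dhawan, C. Mao, and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. Preprint, 2023.

[12] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. In *COLT*, 2025.

[13] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[14] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. In *FOCS*, 2009.

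[15] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64(2), 2017.

[16] A. Gollakota, S. Karmalkar, and A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925, 2020.

[17] P. Hayden, M. Lemm, and J. Sorce. Reflected entropy: not a correlation measure. *Physical Review A*, 107, 2023.

[18] S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[19] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.

[20] D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. Preprint, 2024.

[21] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

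[22] N. Littlestone. Redundant noisy attributes, attribute errors, and linear-threshold learning using Winnow. In *COLT*, 1991.

[23] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19(6), 2010.

[24] R. A. Servedio. Computational sample complexity and attribute-efficient learning. *J. Computer and System Sciences*, 60(1), 2000.
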